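# Large Z-Eigenpairs of Nonnegative Tensor Kronecker Products Decouple, with Applications to Higher-Order Graph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kronecker product of symmetric tensors can have Z-eigenvectors that are not Kronecker products. We ask how large their eigenvalues can be. For nonnegative symmetric tensors with $k\ge3$ modes, we show there is a threshold $\theta_k<1$, independent of the tensors and their dimensions, such that every eigenvector whose eigenvalue exceeds $\theta_k$ times the dominant one in magnitude is exactly a Kronecker product. No such gap exists for matrices. As $k\to\infty$, the best threshold is
$$\theta_k=\frac{k^{k/2-1}}{(k-1)^{(k-1)/2}}+(1+o(1))\,k^{-k/2}\sim\sqrt{e/k}.$$
For every $k\ge 3$ we also find the largest fraction of the dominant eigenvalue that nonnegative matrices can reach as their stable rank tends to infinity. It is $k^{k/2}/k!$, and clique tensors of graphs attain it. These results give a condition under which the network alignment algorithm TAME collapses to rank 1.

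## 1. Introduction

Tensor Kronecker products arise when two networks are aligned by matching motifs. The algorithm TAME [11] runs a shifted power method on $B\otimes A$, where $A$ and $B$ are the motif adjacency tensors of the networks, and reads each iterate as a matrix $X$. Colley, Nassar, and Gleich [5] observed that these iterates have low rank. Their explanation is that $B\otimes A$ has a dominant Z-eigenvector of the form $v\otimes u$, which is the rank 1 matrix $uv^T$.

A power method need not find a dominant eigenvector, though, and other eigenvectors can have higher rank. We call those *coupled*. The example in [5] is the Kronecker square of the $2\times2\times2$ diagonal tensor of ones, which has dominant eigenvalue $1$ and a coupled eigenvector with eigenvalue $1/\sqrt3$. This suggests our question: **how close to the dominant eigenvalue can a coupled eigenvalue be?**

For matrices it can be equal, as $I\otimes I$ shows. For tensors with mixed signs it can exceed the product of the dominant eigenvalues. The tensor with $Cx^3=x_1^3-3x_1x_2^2$ has dominant eigenvalue $1$, yet $I/\sqrt2$ is an eigenvector of $C\otimes C$ with eigenvalue $\sqrt2$. So the decoupling theorem of [5] needs a hypothesis on signs. We assume nonnegativity, which motif tensors satisfy.

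Existing research concerns maximizers. Werner and Holevo [13] showed that the spectral norm is not multiplicative, and Zhu, Chen, and Hayashi [14] showed that it is for nonnegative tensors. A complex symmetric form with at least three modes attains its norm only at collinear vectors [7], and Carando and Rodríguez [3] give an approximate version of this. Kulkarni, Colley, and Gleich [9] treat dominant H-eigenvectors. For other Z-eigenvectors, it is known that products of eigenvectors are eigenvectors and that the converse fails [5, 12]. We know of no earlier result that gives the converse below the top of the spectrum.

After the preliminaries (§2), we make three contributions for nonnegative symmetric tensors with $k\ge3$ modes:

1. a dimension-free threshold above which every eigenvector decouples, with its asymptotic value (Theorem 3.1);
2. a proof that nearly dominant vectors are nearly rank 1, with no spectral gap assumption (Theorem 3.2);
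3. the sharp bound for nonnegative matrices of large stable rank, such as large matchings (Theorem 4.2).

## 2. Definitions & Preliminaries

### 2.1 Tensor notation and tensor eigenvectors

For a symmetric $k$-mode tensor $C$, we write $C(x_1,\dots,x_k)$ for its multilinear form. Exponents denote repeated arguments, and omitted arguments are left uncontracted. A *Z-eigenpair* is a real solution of $Cx^{k-1}=\lambda x$ with $\|x\|=1$.

Let $\|C\|$ be the maximum of $|Cx^k|$ over *complex* unit vectors. Banach's theorem [1] states that
$$|C(x_1,\dots,x_k)|\le\|C\|\,\|x_1\|\cdots\|x_k\|.$$
If $C\ge0$, the maximum is attained at a nonnegative vector, so $\|C\|$ is the dominant eigenvalue $\lambda_C$.

### 2.2 Kronecker products and coupled eigenvectors

From now on, $k\ge3$, and $A$ and $B$ are nonzero, nonnegative, symmetric $k$-mode tensors of dimensions $m$ and $n$. In proofs of upper bounds we scale so that $\lambda_A=\lambda_B=1$. We view $T=B\otimes A$ as a form on $m\times n$ matrices:
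$$T(X_1,\dots,X_k)=\sum_{\mathbf i\in[m]^k}A(\mathbf i)\,B\big(X_1(i_1,:),\dots,X_k(i_k,:)\big).\tag{2.1}$$
Applying Banach's theorem to $B$ and then to $A$ gives the bound of [14],
$$|T(X_1,\dots,X_k)|\le\lambda_A\lambda_B\|X_1\|_F\cdots\|X_k\|_F.\tag{2.2}$$

We have $T(uv^T)^{k-1}=(Au^{k-1})(Bv^{k-1})^T$. Hence $\lambda_T=\lambda_A\lambda_B$, and a rank 1 eigenvector with nonzero eigenvalue is a product of eigenvectors of $A$ and $B$.

**Definition 2.1.** An eigenvector $X$ of $T$ is *coupled* if its rank is at least 2. The *decoupling threshold* $\theta_k$ is the supremum of $|\lambda|/(\lambda_A\lambda_B)$ over all $m,n,A,B$ and all coupled eigenpairs $(\lambda,X)$.

The eigenvectors here may have entries of either sign.

### 2.3 An existing estimate

For $0\le j\le k$, set
$$h_j=\binom kj^{-1}\Big(\frac{k^k}{j^j(k-j)^{k-j}}\Big)^{1/2},\qquad \gamma_k=h_1=\frac{k^{k/2-1}}{(k-1)^{(k-1)/2}}.$$
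Then $h_j=h_{k-j}$, $h_0=1$, and $k^{-1/2}\le\gamma_k\le\sqrt{e/k}$. For $k=3$, $h_1=h_2=\sqrt3/2$. The bound $\binom kj\ge (8j)^{-1/2}k^k/(j^j(k-j)^{k-j})$ from [10, Ch. 10] gives
$$h_j\le3\sqrt j\,(j/k)^{j/2}\le(9j/k)^{j/2}\qquad(j\ge1).\tag{2.3}$$

The next lemma is a standard Cauchy estimate; compare Harris [6].

**Lemma 2.2.** Let $C$ be a complex symmetric $k$-mode tensor with $\|C\|\le1$. If $x_1,\dots,x_j$ are unit vectors orthogonal to a unit vector $u$, then $|C(u^{k-j},x_1,\dots,x_j)|\le h_j$.

*Proof.* For a unit $x\perp u$, Cauchy's estimate for $\zeta\mapsto C(u+\zeta x)^k$ gives $\binom kj\rho^j|C(u^{k-j},x^j)|\le(1+\rho^2)^{k/2}$ for all $\rho>0$. Optimize $\rho$ and apply Banach's theorem on $u^\perp$. ∎

## 3. The decoupling threshold

Our primary result is the following.

**Theorem 3.1.** For every $k\ge3$ we have $\gamma_k\le\theta_k<1$. As $k\to\infty$,
$$\theta_k=\gamma_k+(1+o(1))\,k^{-k/2}.$$

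We first show that an eigenvector with a large eigenvalue is close to rank 1. We then expand the eigenvalue equation around that rank 1 matrix.

### 3.1 Nearly dominant vectors are nearly rank 1

**Theorem 3.2.** If $X$ is real with $\|X\|_F=1$ and largest singular value $\sigma$, then
$$|TX^k|\le\Big(1-\frac{1-\sigma^2}{640}\Big)^{\lfloor k/3\rfloor}\lambda_A\lambda_B.$$

*Proof.* We prove two estimates for 3-mode tensors and then iterate them.

*First estimate.* Let $C$ be a complex symmetric 3-mode tensor with $\|C\|\le1$. For real unit vectors $y,y'$, we claim
$$\|C(y,y')\|\le g(y,y'):=1-\tfrac1{80}\big(1-\langle y,y'\rangle^2\big).\tag{3.1}$$

Take real orthonormal $e_1,e_2$, and let $c_{ab}$ be the vector $C(e_a,e_b)$. For $|\zeta|=1$, the vector
$$\tfrac12C(e_1+\zeta e_2,\ e_2+\bar\zeta e_1)=c_{12}+\tfrac12(\bar\zeta c_{11}+\zeta c_{22})$$
has norm at most 1. Averaging over $\zeta$ gives $\|c_{12}\|^2+\frac14(\|c_{11}\|^2+\|c_{22}\|^2)\le1$.

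Split $\|c_{12}\|^2=P+Q$, where $P$ comes from the components along $e_1$ and $e_2$. Symmetry gives $P\le\|c_{11}\|^2+\|c_{22}\|^2$, and Lemma 2.2 gives $Q\le\frac34$. So $\frac54P+Q\le1$, and hence $P+Q\le\frac{19}{20}\le(\frac{39}{40})^2$.

In general we may assume $c=\langle y,y'\rangle\in[0,1)$. Let $f,f'$ be the unit vectors along $y\pm y'$, and let $e_{1,2}=(f\pm f')/\sqrt2$. Then $C(y,y')=c\,C(f,f)+(1-c)\,C(e_1,e_2)$. Its norm is at most $1-(1-c)/40$, which proves (3.1).

*Second estimate.* Write the rows of $X$ as $z_iy_i^T$ with $z_i\ge0$ and $\|y_i\|=1$, so that $\|z\|=1$. Define the nonnegative tensor $G(i_1,i_2,i_3)=z_{i_1}z_{i_2}z_{i_3}\,g(y_{i_1},y_{i_2})$. For a nonnegative symmetric 3-mode $C$ with $\|C\|\le1$, we claim
$$\langle C,G\rangle\le1-(1-\sigma^2)/640.\tag{3.2}$$

The matrix $M=Cz$ has norm at most 1. Its second largest eigenvalue is at most $\kappa=\sqrt3/2$, by Lemma 2.2 on $z^\perp$. So $M\preceq\kappa I+(1-\kappa)ww^T$ for a unit vector $w$, and
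$$\sum_{i,i'}M(i,i')z_iz_{i'}\langle y_i,y_{i'}\rangle^2\le\kappa+(1-\kappa)\Big\|\sum_iw_iz_iy_iy_i^T\Big\|_F^2.$$
The last matrix is $W^TX$, where $W$ has rows $w_iy_i^T$ and $\|W\|_F=1$. Its Frobenius norm is therefore at most $\sigma$. Since $1-\kappa>1/8$ and $Cz^3\le1$, (3.2) follows.

*Iteration.* Apply (3.1) to $Bx^{k-3}$ for complex unit $x$. This shows that contracting $B$ with three unit vectors $y,y',y''$ multiplies its norm by at most $g(y,y')$. Repeating this in (2.1), we bound $|TX^k|$ by the contraction of $A$ with $\lfloor k/3\rfloor$ copies of $G$, and with $z$ in any remaining modes.

Contracting $A$ with one copy of $G$ leaves a nonnegative symmetric tensor. By (3.2), applied to $Ax^{k-3}$ for unit $x\ge0$, this multiplies the norm by at most $1-(1-\sigma^2)/640$. Repeating finishes the proof. ∎

### 3.2 A two-sided contraction lemma

Fix real unit vectors $u,v$. Let $E=uv^T$ and $\mathcal N=\{S:u^TS=0,\ Sv=0\}$. Lemma 2.2 gives a gain from $B$ when $T$ is contracted with matrices in $\mathcal N$. We need the gain from $A$ at the same time. To get it we use Gaussian averaging, as in the little Grothendieck inequality.

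**Lemma 3.3.** Let $\lambda_A=\lambda_B=1$ and $1\le j\le k$. Let $R_1,\dots,R_j$ be real matrices of unit Frobenius norm. Suppose $j'$ of them lie in $\mathcal N$ and the others have the form $xv^T$ with $x\perp u$. Then
$$|T(E^{k-j},R_1,\dots,R_j)|\le(9j/k)^{j/2}\,h_{j'}.$$

*Proof.* Choose $j$ disjoint blocks of $\nu=\lfloor k/j\rfloor\ge k/(2j)$ modes. For the indices $i_1,\dots,i_\nu$ of block $l$, define the row vector
$$F_l=\frac1\nu\sum_{a=1}^{\nu}R_l(i_a,:)\prod_{a'\ne a}u(i_{a'}).$$
By the symmetry of $A$, the contraction equals $\sum_{\mathbf i}A(\mathbf i)\,B(v^{k-j},F_1,\dots,F_j)\prod u(i)$, where the last product is over the unused modes. Lemma 2.2 bounds the factor involving $B$ by $h_{j'}\prod_l\|F_l\|$.

For a standard Gaussian vector $g$, we have $\|F_l\|=\sqrt{\pi/2}\ \mathbb E|F_lg|$. Put $x=R_lg$, which is orthogonal to $u$. Then $\nu F_lg$ is the derivative at zero of $\zeta\mapsto\prod_a(u+\zeta x)(i_a)$. If $x\neq0$, Cauchy's formula on the circle $|\zeta|=1/(\sqrt\nu\|x\|)$ gives
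$$|F_lg|\le\frac{\|x\|}{\sqrt\nu}\ \operatorname{avg}_\zeta\prod_a|(u+\zeta x)(i_a)|.$$
On this circle, $\|u+\zeta x\|^\nu=(1+1/\nu)^{\nu/2}\le\sqrt e$. Also $\mathbb E\|x\|\le1$.

Thus $\|F_l\|$, as a function of the indices, is bounded by a nonnegative mixture of products $\prod_aw(i_a)$ of nonnegative unit vectors $w$. The total weight of the mixture is at most $\sqrt{\pi e/(2\nu)}\le3\sqrt{j/k}$. Since $A\ge0$, we may substitute these bounds for all $j$ blocks, and Banach's theorem finishes the proof. ∎

The same lemma holds with $A$ and $B$ exchanged. Combining it with (2.3) and $\binom kj\le(ek/j)^j$ gives an absolute constant $L$ with the following properties. For $j\ge1$ and unit $S_1,\dots,S_j\in\mathcal N$,
$$\binom kj|T(E^{k-j},S_1,\dots,S_j)|\le L^j.\tag{3.3}$$
For a further unit matrix $W$,
$$\binom{k-1}j|T(E^{k-1-j},S_1,\dots,S_j,W)|\le\begin{cases}L^{j+1}/\sqrt k,&W=xv^T,\ x\perp u,\\ L^{j+1}/k,&W\in\mathcal N.\end{cases}\tag{3.4}$$

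### 3.3 A gap for every $k$

Let $(\lambda,X)$ be a coupled eigenpair. Separate the leading singular term of $X$ to write
$$X=\frac{E+sS}{\sqrt{1+s^2}},\qquad S\in\mathcal N,\quad\|S\|_F=1,\quad s>0.$$
Set $\alpha=Au^k$ and $a=Au^{k-1}-\alpha u$, and let $M_A$ be the compression of $Au^{k-2}$ to $u^\perp$. Define $\beta,b,M_B$ in the same way from $B$ and $v$. Lemma 2.2 gives $\|a\|,\|b\|\le\gamma_k$ and $\|M_A\|,\|M_B\|\le h_2$.

Pair the eigenvalue equation with $xv^T$, for a unit $x\perp u$, and then with $S$:
$$0=\beta\,x^Ta+\sum_{j\ge1}\binom{k-1}js^j\,T(E^{k-1-j},S^j,xv^T),\tag{3.5}$$
$$\lambda(1+s^2)^{k/2-1}s=a^TSb+\sum_{j\ge1}\binom{k-1}js^j\,T(E^{k-1-j},S^{j+1}).\tag{3.6}$$
The $j=1$ terms are $(k-1)s\,x^TM_ASb$ and $(k-1)s\operatorname{trace}(S^TM_ASM_B)$, respectively. Equation (3.5) has a counterpart with $A$ and $B$ exchanged. Finally, $\lambda=TX^k$ reads
$$\lambda(1+s^2)^{k/2}=\alpha\beta+ks\,a^TSb+\sum_{j\ge2}c_j,\qquad c_j=\binom kjs^j\,T(E^{k-j},S^j).\tag{3.7}$$

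*Proof that $\theta_k<1$.* Fix $k$. By (2.2), $\theta_k\le1$. Suppose a sequence of coupled eigenpairs, of arbitrary tensors, has $|\lambda|\to1$. Theorem 3.2 gives $s\to0$, and then (3.7) gives $|\alpha|,|\beta|\to1$.

Take a real unit $x\perp u$ and $0<\rho\le1$. Average $A(u+\zeta x)^k$ over $\zeta=\pm\rho$ or over $\zeta=\pm i\rho$, choosing the pair that aligns the constant and quadratic terms. This yields
$$|\alpha|+\binom k2\rho^2|x^TM_Ax|\le1+\frac k2\rho^2+O_k(\rho^4).$$
Since $\rho$ is arbitrary, $\limsup\|M_A\|\le1/(k-1)$. The same holds for $M_B$.

Equation (3.5) and its counterpart give $\|a\|,\|b\|=O_k(s)$. Dividing (3.6) by $s$, we obtain
$$|\lambda|\le(k-1)\|M_A\|\|M_B\|+O_k(s)\le\frac1{k-1}+o(1).$$
This is a contradiction because $k\ge3$. ∎

### 3.4 Coupled eigenvectors with large eigenvalues

Set $t=(k-1)^{-1/2}$, $\varepsilon=k^{-k/2}$, and
$$\varphi(s)=k\gamma_k\,s(1+s^2)^{-k/2},\qquad\psi(s)=\Big(\frac{s^2}{1+s^2}\Big)^{k/2}.$$
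The function $\varphi$ has its maximum $\varphi(t)=1$, and $\psi(t)=\varepsilon$. The second derivative of $\log\varphi$ with respect to $\log s$ is $-2ks^2/(1+s^2)^2$. So, for an absolute constant $c>0$,
$$1-\varphi(s)\ge c\min\{1,(s/t-1)^2\}.\tag{3.8}$$

*Proof of the lower bounds in Theorem 3.1.* Take $A=B$ with
$$Ax^k=k\gamma_k\,x_1^{k-1}x_2+d\,x_2^k,\qquad d\ge0.$$
At the unit vector along $(1,s)$, this form equals $\varphi(s)+d\psi(s)$. For $X_s=\operatorname{diag}(1,s)/\sqrt{1+s^2}$,
$$TX_s^k=\gamma_k\varphi(s)+d^2\psi(s).$$
No two index tuples in the support of $A$ differ in exactly one position, so $TX_s^{k-1}$ is diagonal. Hence every critical point $s>0$ of $TX_s^k$ gives a coupled eigenvector.

With $d=0$ and $s=t$, we have $\lambda_A=1$ and $\lambda=\gamma_k$. Thus $\theta_k\ge\gamma_k$.

Now let $k$ be large and $d=1-1/k$. The maximum of $TX_s^k$ on $[0,1]$ is at least its value $\gamma_k+d^2\varepsilon$ at $t$, and so is interior. We also have $\lambda_A\le1+e\varepsilon$, by three cases:

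- For $s\le(1+1/k)t$, we have $\psi(s)\le e\varepsilon$.
- For $(1+1/k)t\le s\le1$, (3.8) gives $\varphi+d\psi\le1-c/k^2+2^{-k/2}\le1$.
- For $s\ge1$, we have $\varphi+d\psi\le\varphi(1)+d\le1$.

Therefore $\theta_k\ge(\gamma_k+d^2\varepsilon)/(1+e\varepsilon)^2=\gamma_k+(1-o(1))\varepsilon$. ∎

### 3.5 The upper bound for large $k$

We show that these examples are essentially the best possible. The first ingredient says that if $\|a\|$ is nearly as large as Lemma 2.2 allows, then the other coefficients of $A$ in the direction of $a$ are small. Its proof starts from Carathéodory's argument for nonnegative trigonometric polynomials. All implied constants in this subsection are absolute.

**Lemma 3.4.** Let $k\ge4$, $\lambda_A=1$, $\|a\|=\gamma_k(1-\delta_A)>0$, and $p=a/\|a\|$. Write
$$f(\zeta)=(1+t^2)^{-k/2}A(u+t\zeta p)^k=\sum_jf_j\zeta^j.$$
Then $|f_j|\le2\delta_A$ for $j\ge3$, and $|f_{k-1}|\le\delta_A$. Moreover, for $2\le j\le k$ and real unit $x\perp u$,
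$$\binom kjt^j\,|A(u^{k-j},p^{j-1},x)|=O(\sqrt{\delta_A}).\tag{3.9}$$

*Proof.* We have $f_1=1-\delta_A$, and $|f|\le1$ on the unit circle. So
$$P(\xi)=1-\operatorname{Re}\big(e^{-i\xi}f(e^{i\xi})\big)=\delta_A-(f_0+f_2)\cos\xi-\sum_{j\ge3}f_j\cos((j-1)\xi)$$
is nonnegative with mean $\delta_A$. This gives $|f_j|\le2\delta_A$ for $j\ge3$. Averaging $P$ over shifts by multiples of $2\pi/(k-2)$ leaves $\delta_A-f_{k-1}\cos((k-2)\xi)\ge0$, so $|f_{k-1}|\le\delta_A$.

For $x=p$, (3.9) follows from Parseval's identity, since $\sum_{j\ne1}f_j^2\le1-f_1^2\le2\delta_A$.

It remains to treat $x\perp u,p$. For $\zeta=e^{i\xi}$, put $w=(u+t\zeta p)/\sqrt{1+t^2}$ and $F(\eta)=A(w+\eta x/\sqrt k)^k$. Then $|F(\eta)|\le e^{|\eta|^2/2}$, so each Taylor coefficient of $F$ has modulus at most $\sqrt e$. For $\rho\le1/2$ it follows that
$$|F(0)|+\rho|F'(0)|\le e^{\rho^2/2}+2\sqrt e\rho^2\le1+4\rho^2.$$
Taking $\rho=|F'(0)|/8$ gives $|F'(0)|^2\le16(1-|f(\zeta)|)\le16P(\xi)$.

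Now $F'(0)=\sqrt k\,A(w^{k-1},x)$ is a polynomial in $\zeta$. Averaging over $\xi$ and using Parseval's identity gives
$$\sqrt k\binom{k-1}{j-1}t^{j-1}|A(u^{k-j},p^{j-1},x)|=O(\sqrt{\delta_A}).$$
This implies (3.9), because $kt=O(\sqrt k)$. ∎

*Proof of the upper bound in Theorem 3.1.* Let $k$ be large, and let $(\lambda,X)$ be a coupled eigenpair with $|\lambda|\ge\gamma_k$. All estimates below are uniform in $A$, $B$ and $X$.

**Step 1: locating $X$.** Theorem 3.2 gives $s^2=O(\log k/k)$, so $Ls\le1/2$. By (3.4), the sum in (3.6) is $O(s/k)$. Hence $\|a\|\|b\|\ge s/(2\sqrt k)$. Since $\|a\|,\|b\|\le2/\sqrt k$, we get
$$s\le8/\sqrt k,\qquad\|a\|,\|b\|\ge s/4.$$

Let $p=a/\|a\|$ and $q=b/\|b\|$. Use (3.5) with $x=p$, bounding its $j=1$ term by $kh_2s\|b\|$ and the rest by (3.4). This gives
$$|\beta|\|a\|=O(s\|b\|+s^2/\sqrt k)=O(s\|b\|).$$
Similarly, $|\alpha|\|b\|=O(s\|a\|)$. Multiplying the two shows $\alpha\beta=O(s^2)=O(1/k)$.

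Define $\delta\in[0,1]$ by $|a^TSb|=\gamma_k^2(1-\delta)$. Then (3.3) and (3.7) give
$$\gamma_k\le|\lambda|\le\gamma_k(1-\delta)\varphi(s)+O(1/k).$$
So $\delta=o(1)$, and $s/t=1+o(1)$ by (3.8).

With $\delta_A,\delta_B$ as in Lemma 3.4, we have $1-\delta=(1-\delta_A)(1-\delta_B)|p^TSq|$. Consequently,
$$\delta_A,\delta_B\le\delta,\qquad\min(\delta_A,\delta_B)\le(\tfrac12+o(1))\delta.$$
It also follows that $S=S_0+\Delta$, where $S_0=\pm pq^T$, $\Delta\in\mathcal N$, and $\|\Delta\|_F^2\le2\delta$.

**Step 2: making the errors proportional to $\delta$.** Call $j$ *low* if $j\le2k/3$ and *high* otherwise. Put $\omega=k^{-0.3k}$, and note that $k\omega^2=o(\varepsilon)$. Since $s\le8/\sqrt k$,
$$\sum_{j\text{ high}}k^2(Ls)^j\le\omega.$$
For low $j$ we have $(s/t)\sqrt{j/k}\le0.9$. So (2.3) gives
$$\sum_{j\ge J,\ j\text{ low}}(j+1)(s/t)^jh_j=O(k^{-J/2})\qquad(J=1,2).\tag{3.10}$$

We first improve the bound on $\alpha\beta$. In (3.5) with $x=p$, replace $S$ by $S_0$. By (3.4), this changes the sum by $O(s\|\Delta\|_F/\sqrt k)=O(\sqrt\delta/k)$. The $j$th term then has modulus
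$$\binom{k-1}js^j\,|A(u^{k-1-j},p^{j+1})|\,|B(v^{k-j},q^j)|=O(\sqrt\delta)\,\frac{j+1}{kt}\,(s/t)^jh_j,$$
by (3.9) and Lemma 2.2. Use (3.10) for the low terms and (3.4) for the high ones. We obtain $|\beta|\|a\|=O(\sqrt\delta/k+\omega)$, and likewise for $|\alpha|\|b\|$. Since $\|a\|,\|b\|\ge\gamma_k/2$,
$$\alpha\beta=O(\delta/k+k\omega^2).$$

Next, expand each $c_j$, $j\ge2$, around $S_0$. The constant and linear terms are
$$c_j^0=\binom kjs^j\,T(E^{k-j},S_0^j),\qquad c_j^1=j\binom kjs^j\,T(E^{k-j},S_0^{j-1},\Delta).$$
The segment from $S_0$ to $S$ lies in the unit ball of $\mathcal N$. Taylor's theorem and (3.3) therefore give $|c_j-c_j^0-c_j^1|\le j^2(Ls)^j\delta$. These errors sum to $O(\delta/k)$.

Up to sign, the contraction in $c_j^1$ is $A(u^{k-j},p^{j-1})^T\Delta\,B(v^{k-j},q^{j-1})$. Since $\Delta\in\mathcal N$, only the components of these two vectors orthogonal to $u$ and $v$ contribute. So (3.9) and Lemma 2.2 give $|c_j^1|=O(\delta)\,j(s/t)^jh_j$, and the low terms sum to $O(\delta/k)$. By (3.3), the high terms sum to at most $\omega\sqrt\delta\le\delta/k+k\omega^2$.

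For the constant terms, Lemma 2.2 gives
$$|c_j^0|\le(s/t)^j(1+t^2)^{k/2}|f_j|\,h_j.\tag{3.11}$$
By Lemma 3.4 and (3.10), the low terms with $j\ge3$ sum to $O(\delta/k)$. Applying (3.9) to both tensors gives $c_2^0=O(\delta/k)$ as well.

Substituting all of this into (3.7), we find
$$|\lambda|\le\gamma_k(1-\delta)\varphi(s)+O(\delta/k+k\omega^2)+(1+s^2)^{-k/2}\sum_{j\text{ high}}|c_j^0|.\tag{3.12}$$

**Step 3: the high terms.** The last sum is at most $\omega$ by (3.3). We also have $|\lambda|\ge\gamma_k$ and $1-(1-\delta)\varphi\ge\frac12(\delta+1-\varphi)$. Because $1/k=o(\gamma_k)$, the $O(\delta/k)$ term can be absorbed, and (3.12) gives $1-\varphi(s)=O(\sqrt k\,\omega)$. By (3.8), $s/t=1+o(1/k)$.

Now (3.11) shows that a high index $j$ contributes at most $(1+o(1))|f_j|h_j$ to (3.12), uniformly in $j$. There are three cases.

- The indices $j\le k-2$ contribute $O(\delta)\sum_{2\le i<k/3}h_i=O(\delta/k)$ in total, since $h_j=h_{k-j}$.
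- The index $j=k-1$ contributes at most $(1+o(1))\gamma_k\delta_A$. By symmetry we may replace $\delta_A$ by $\delta_B$, so this is at most $(\frac12+o(1))\gamma_k\delta$.
- The index $j=k$ contributes at most $(1+o(1))\varepsilon$, since $|f_k|\le\psi(t)=\varepsilon$.

Altogether,
$$|\lambda|\le\gamma_k-(\tfrac12-o(1))\gamma_k\delta+(1+o(1))\varepsilon\le\gamma_k+(1+o(1))\varepsilon.$$
This completes the proof of Theorem 3.1. ∎

**Observations.** Let $A$ be the adjacency tensor of a single hyperedge on $k$ vertices, so that $\lambda_A=k!/k^{k/2}$. Suppose real unit vectors $y_1,\dots,y_k$ form a singular tuple of $B$ with singular value $\tau$. That is, contracting $B$ with all of them except $y_l$ gives $\tau y_l$. Then the matrix with rows $y_l^T/\sqrt k$ is an eigenvector of $T$ with eigenvalue $\tau\lambda_A$. So $|\tau|>\theta_k\lambda_B$ forces $y_l=\pm y_1$ for all $l$. For nonnegative tensors, this extends the symmetry theorem of [7] from maximizers to all real critical points above the threshold.

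## 4. Consequences for Higher-Order Graph Alignment

### 4.1 When TAME collapses to rank 1

In its original form, TAME sets $X_{\ell+1}$ to the normalization of $TX_\ell^{k-1}+\tau X_\ell$, for a shift $\tau$.

**Corollary 4.1.** Suppose $\tau>(k-1)\lambda_A\lambda_B$ and some iterate has $TX_\ell^k>\theta_k\lambda_A\lambda_B$. Then every accumulation point of the iterates is $uv^T$ for eigenvectors $u$ of $A$ and $v$ of $B$. In particular, the distance from $X_\ell$ to the rank 1 matrices tends to zero.

*Proof.* By (2.2), $\tau$ exceeds $k-1$ times the spectral radius of $TX^{k-2}$ for every unit $X$. Under this condition, Kolda and Mayo [8, Theorem 4.4] show that $TX_\ell^k$ is nondecreasing and that each accumulation point is an eigenvector whose eigenvalue is the limit. That limit exceeds $\theta_k\lambda_A\lambda_B$. ∎

For the uniform starting matrix, $TX_0^k$ is the product of the values of $A$ and $B$ at their normalized all-ones vectors. So the hypothesis holds from the start whenever those vectors are close enough to dominant.

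### 4.2 Matrices of large stable rank

A matching of $N$ pairs of vertices, scaled to unit Frobenius norm, has largest singular value $\sigma=N^{-1/2}$. For nonnegative matrices whose stable rank $\sigma^{-2}$ is large, we can give the sharp constant for every $k$.

**Theorem 4.2.** Let $k\ge3$. If $X\ge0$ has $\|X\|_F=1$ and largest singular value $\sigma$, then
$$TX^k\le\Big(\frac{k^{k/2}}{k!}+\frac{k^2}2\sqrt\sigma\Big)\lambda_A\lambda_B.$$
Conversely, there are graphs with arbitrarily many vertices $n$ whose $k$-clique tensor $A$ has the following property: $I/\sqrt n$ is an eigenvector of $A\otimes A$ with eigenvalue exactly $(k^{k/2}/k!)\lambda_A^2$.

*Proof.* We use a fact about permanents. *If a nonnegative square matrix has at most two nonzeros in each column, its permanent is at most the product of its column 2-norms.* (Compare the bound for general matrices in [4].)

If some row has at most one nonzero, expand along it and use induction. Otherwise every row and column has exactly two nonzeros, and the matrix splits into cycles. A cycle with column entries $(a_i,b_i)$ has permanent $\prod a_i+\prod b_i\le\prod(a_i^2+b_i^2)^{1/2}$, by Cauchy–Schwarz. This proves the fact.

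Write the rows of $X$ as $z_iy_i^T$, with $z_i\ge0$ and $y_i$ a nonnegative unit vector. For a tuple $\mathbf i$, let $Y$ be the $k\times n$ matrix with rows $y_{i_1}^T,\dots,y_{i_k}^T$. Form $Y'$ by keeping only the two largest entries of each column. Let $w$ list the column norms of $Y$, so that $\|w\|^2=k$.

By symmetry, $B$ evaluated on the rows of $Y'$ equals
$$\frac1{k!}\sum_{\mathbf j\in[n]^k}B(\mathbf j)\operatorname{per}Y'(:,\mathbf j)\le\frac{Bw^k}{k!}\le\frac{k^{k/2}}{k!}.$$
Restoring the deleted entries one row at a time gives
$$B(y_{i_1},\dots,y_{i_k})\le\frac{k^{k/2}}{k!}+\sqrt k\,\|Y-Y'\|_F.\tag{4.1}$$

Each deleted entry is at most the geometric mean of itself and the two entries kept in its column. Therefore
$$\|Y-Y'\|_F^2\le\sum_{a<b<c}\ \sum_{j=1}^n\big(y_{i_a}(j)\,y_{i_b}(j)\,y_{i_c}(j)\big)^{2/3}.$$
Sum this against the weights $Q(\mathbf i)=A(\mathbf i)z_{i_1}\cdots z_{i_k}$, whose total is at most 1. By Banach's theorem for $A$, then Hölder's inequality, then Cauchy–Schwarz, each triple $a<b<c$ contributes at most
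$$\sum_j\Big(\sum_iz_i^2y_i(j)^{4/3}\Big)^{3/2}\le\sum_j\Big(\sum_iz_i^2y_i(j)\Big)\Big(\sum_iz_i^2y_i(j)^2\Big)^{1/2}\le\|X^Tz\|\,\|X\|_F\le\sigma.$$
Now sum (4.1) against $Q$. The error term is at most $\big(k\binom k3\sigma\big)^{1/2}\le k^2\sqrt\sigma/2$, which proves the bound.

For the converse we use the iterated matrix multiplication tensor; see [2] for related extremal nonnegative tensors. Take the vertex set $\mathbb Z_k\times[N]^2$, so that $n=kN^2$. Join $(l,a,b)$ to $(l+1,a',b')$ when $b=a'$. Join all pairs of vertices in distinct, nonconsecutive parts.

The $k$-cliques are the $N^k$ sets $\{(l,a_l,a_{l+1}):l\in\mathbb Z_k\}$. Reading part $l$ of a vector $x$ as an $N\times N$ matrix $Z_l$, we have
$$Ax^k=k!\operatorname{trace}(Z_1\cdots Z_k)\le k!\prod_l\|Z_l\|_F.$$
So $\lambda_A=k!/k^{k/2}$, attained when every $Z_l=e_1e_1^T/\sqrt k$.

Any $k-1$ vertices of a clique determine the last one, and each vertex lies in $N^{k-2}$ cliques. Hence $(A\otimes A)I^{k-1}=(k-1)!\,N^{k-2}I$. Thus $I/\sqrt n$ is an eigenvector with eigenvalue
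$$k!\,N^k/n^{k/2}=k!/k^{k/2}=(k^{k/2}/k!)\,\lambda_A^2.\qquad∎$$

**Observations.** The constant is $\sqrt3/2$ for triangles, $2/3$ for 4-cliques, and about $0.054$ for 9-cliques. For triangles it equals $\gamma_3$, so the lower bound $\theta_3\ge\sqrt3/2$ is also reached by triangle tensors of graphs, with eigenvectors of full rank. For larger cliques, every sufficiently large matching, including a perfect alignment, reaches only a small fraction of the dominant eigenvalue.

## 5. Discussion

For nonnegative symmetric tensors with at least three modes, decoupling holds throughout a band at the top of the spectrum, and the relative width of the band does not depend on the dimensions. As $k$ grows, the band covers all magnitudes above about $\sqrt{e/k}$ times the dominant eigenvalue. Colley, Nassar, and Gleich ask which tensors gain no new eigenvectors under a Kronecker product. Our results answer a complementary question: within this band, no nonnegative pair gains any.

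We have not determined $\theta_k$ exactly for any fixed $k$, and our proof that $\theta_k<1$ does not give a useful numerical bound for small $k$. The most interesting case is the one used for triangles. Two quite different constructions give $\sqrt3/2$ there, and we suspect that $\theta_3=\sqrt3/2$. It would also be useful to know the threshold for attracting eigenvectors alone, and whether Theorem 4.2 holds for matrices $X$ with mixed signs.
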